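# The Sample Complexity of Estimating Ill-conditioned Nonparanormal Graphical Models in Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many observations are needed to estimate the latent precision matrix $\Theta$ of a $d$-dimensional nonparanormal distribution in relative Frobenius error. For Gaussian data, order $d^2$ observations suffice at any conditioning. With unknown marginal transformations, we show that the sample complexity at a fixed small accuracy is $d^2+(d\Lambda)^{2/5}$ up to logarithmic factors. Here $\Lambda$ bounds $\operatorname{tr}\Theta$, $d\ge8$, and the largest latent eigenvalue is bounded. Earlier guarantees require a sample size at least linear in the inverse of the smallest eigenvalue. Our estimator uses only ranks and runs in polynomial time. It computes nearly unbiased latent scores from two independent subsamples, projects out a space of additive step functions, and inverts the cross product of the residuals. The lower bound holds for all estimators. Its second term also applies to graph recovery and to estimating the smallest eigenvalue.

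## 1 Introduction

The nonparanormal, or Gaussian copula, model assumes that a random vector becomes $N(0,\Sigma)$ after an unknown increasing transformation of each coordinate (Liu et al., 2009). Its conditional independence graph is the support of $\Theta=\Sigma^{-1}$. When $\Sigma$ is well conditioned, rank-based estimators attain the Gaussian rates of convergence (Liu et al., 2012; Xue and Zou, 2012).

For Gaussian data, good conditioning is unnecessary. The relative error of the sample covariance matrix does not depend on $\Sigma$, and sparse graphs can be recovered without any bound on the condition number (Misra et al., 2020). This fails for ranks. Singh and Póczos (2017) showed that the worst-case error of rank-based estimators of $\log\det\Sigma$ diverges as $\lambda=\lambda_{\min}(\Sigma)$ tends to zero. Their upper bound needs a sample size $N$ of order $d^2/\lambda^2$, and their lower bound does not specify a rate in $N$. The recent analysis of normal scores by Zhao (2026) implies relative accuracy in spectral norm when $N$ exceeds $d/\lambda$, up to logarithms. These results leave open how the sample size must grow with the conditioning, and how this cost depends on the dimension.

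In this paper, we answer both questions when conditioning is measured by $\operatorname{tr}\Theta$, the sum of the variance inflation factors. Suppose that $\operatorname{tr}\Theta\le\Lambda$ and that $\lambda_{\max}(\Sigma)$ is bounded. Up to logarithmic factors, the number $N^*$ of observations needed for relative error $\epsilon$ satisfies

$$\frac{d^2}{\epsilon^2}+\Big(\frac{d\Lambda}{\epsilon}\Big)^{2/5}\ \le\ N^*\ \le\ \frac{d^2}{\epsilon^6}+\Big(\frac{d\Lambda}{\epsilon}\Big)^{2/5}.$$

The bounds match jointly in $d$ and $\Lambda$. They also match in $\epsilon$ when the conditioning term dominates the upper bound. For example, if $\operatorname{tr}\Theta$ is of order $1/\lambda$, the cost of conditioning falls from $d/\lambda$ to $(d/\lambda)^{2/5}$. No sparsity is assumed, and the estimator does not need to know $\Lambda$.

### 1.1 Organization of the Paper

Section 2 discusses earlier work, and Section 3 defines the model and the loss. Section 4 describes the estimator. The main results are stated in Section 5 and proved in Section 6, and Section 7 concludes. The appendices contain the technical lemmas.

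### 1.2 Notation

We write $|x|$ for the Euclidean or Hilbert norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For $K\succ0$, let $\|E\|_K=\|K^{-1/2}EK^{-1/2}\|_F$. If $K\preceq cK'$, then $\|E\|_{K'}\le c\|E\|_K$. The entrywise product is $\circ$, and $\operatorname{sym}(E)=(E+E^\top)/2$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letters $c,C$ denote positive absolute constants.

Let $L=\log N$ and $\ell=\nu L$, where $\nu\ge1$ bounds $\|\Sigma\|_2$. We write $x\lesssim y$ if $x\le\ell^Cy$. The phrase "with high probability" means with probability at least $1-CL^{-3}$.

## 2 Related Work

For a fixed nonsingular $\Sigma$, efficient rank-based estimation is well understood (Klaassen and Wellner, 1997; Hoff et al., 2014). That theory is not uniform as $\Sigma$ approaches singularity. The closest nonasymptotic results are those of Singh and Póczos (2017) and Zhao (2026). Corollary 2.4 of the latter bounds the error in $(v^\top\Sigma v)^{1/2}$ by $\|v\|_1/\sqrt N$, up to logarithms, and so resolves eigenvalues down to $d/N$. For $N\ge d^2$, our results place the limit for a bounded number of small eigenvalues at $d/N^{5/2}$, again up to logarithms.

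Several of our ingredients are known. Multiplying independently estimated quantities to avoid a squared error goes back to Bickel and Ritov (1988); see also Newey and Robins (2018). Xu et al. (2016) analyze debiased rank-based estimators on independent subsamples by separating their linear and degenerate parts (Hoeffding, 1948), and we split our error in the same way. Their debiasing map $2\Theta-\Theta M\Theta$, due to Janková and van de Geer (2015), serves here as a lower bound on $M^{-1}$.

Projecting out a number of regressors proportional to the sample size is studied by Cattaneo et al. (2018), and nearly degenerate additive relations by Donnell et al. (1994). Integration by parts with weights that vanish on a boundary is used in score matching (Hyvärinen, 2007). Our reduction from arbitrary estimators to ranks adapts the Ramsey argument of Moran et al. (1985).

## 3 Nonparanormal Graphical Models

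**Definition 3.1** (Nonparanormal distribution). A random vector $X\in\mathbb R^d$ follows $NPN(\Sigma;f)$ if $Z=(f_1(X_1),\ldots,f_d(X_d))^\top\sim N(0,\Sigma)$. Here the $f_j$ are continuous and strictly increasing, and $\Sigma\succ0$ has unit diagonal.

We observe $N$ independent copies of $X$, with $\Sigma$ and $f$ unknown.

**Definition 3.2** (Relative error). The loss of an estimator $\widehat\Theta$ is

$$\mathcal L(\widehat\Theta,\Theta)=\|\widehat\Theta-\Theta\|_{\Theta+\operatorname{diag}\Theta}.$$

The diagonal term makes the loss stable under small rescalings of the latent coordinates, whose scales are not observed. The bound $\mathcal L\le\epsilon$ implies

$$\|\widehat\Theta-\Theta\|_F\le2\epsilon\|\Theta\|_2,\qquad|\widehat\Theta_{jk}-\Theta_{jk}|\le2\epsilon\sqrt{\Theta_{jj}\Theta_{kk}}.\tag{3.1}$$

For $\epsilon\le1/10$, every plug-in partial correlation then has error at most $4\epsilon/(1-2\epsilon)\le5\epsilon$. If $Z$ were observed, the inverse sample covariance matrix would have loss $O_p(d/\sqrt N)$ for every $\Sigma$ once $N\ge Cd^2$.

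## 4 The Proposed Algorithm

The estimator works through a decreasing sequence of ridge levels $s$. At level $s$, it estimates $\Theta_s=(\Sigma+sI)^{-1}$.

### 4.1 Estimation at One Level

A stage receives $s\in[0,1]$, guesses $a_j$ of $(\Theta_s)_{jj}$, a parameter $\Gamma$, and four disjoint folds of $n$ observations. Define widths $h_j$ and radii $R_j>0$ by

$$h_j=\sqrt{\Gamma/a_j},\qquad\varphi(R_j)=\frac{L^3}{n\min\{h_j,1\}}.\tag{4.1}$$

**Cells.** Let $\widehat F_j$ be the empirical distribution function of coordinate $j$ in the first fold. Put $q_j=\Phi^{-1}\circ\widehat F_j$ and $J_j=\{x:|q_j(x)|\le R_j\}$. The cells of coordinate $j$ are the nonempty intervals

$$\{x\in J_j:(k-\tfrac12)h_j<q_j(x)\le(k+\tfrac12)h_j\},\qquad k\in\mathbb Z.$$

**Projection.** Let $X_1,\ldots,X_n$ be the second fold. Row $i$ is discarded if $X_{ij}\notin J_j$ for some $j$. Consider the vectors in $\mathbb R^n$ that vanish on discarded rows and sum to zero over the rows in every cell of every coordinate. Let $\Pi$ be the orthogonal projection onto this subspace, and let $t=\operatorname{tr}\Pi$.

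**Scores.** From the third fold $X'_1,\ldots,X'_n$, compute

$$\widehat Z_{ij}=\frac1n\sum_{l=1}^n\frac{\mathbb 1(X'_{lj}\in J_j,\ X'_{lj}\le X_{ij})}{\varphi(q_j(X'_{lj}))}.\tag{4.2}$$

Within a cell, differences of these scores are nearly unbiased for differences of the latent values. The fourth fold gives a second matrix $\widehat Z'$ in the same way.

**Aggregation.** Draw an $n\times d$ standard Gaussian matrix $G$, and set

$$\widehat M=\frac1t\operatorname{sym}\big[(\widehat Z+\sqrt sG)^\top\Pi(\widehat Z'+\sqrt sG)\big],\qquad\widehat\Theta_s=\widehat M^{-1}.\tag{4.10}$$

The exponent $2/5$ comes from two constraints. There are at most about $\sqrt{d\Lambda/\Gamma}$ cells, and this number must stay below $n$. The product of the two score errors has relative size $\Gamma/\sqrt n$, which must stay below $\epsilon$. Both constraints can be met when $n^{5/2}$ exceeds $d\Lambda/\epsilon$.

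### 4.2 Choosing the Cell Widths

Since $\Theta_s\preceq\Theta_{s/2}\preceq2\Theta_s$, each stage can supply the guesses for the next. In Algorithm 1, $C_0$ is a sufficiently large absolute constant. If any step is undefined, the algorithm returns $I$.

**Algorithm 1** Estimation of the Latent Precision Matrix

**Require:** $N$ observations, accuracy $\epsilon$, bound $\nu$.

1. Set $T=\lceil3\log_2N\rceil$, $n=\lfloor N/(4T+8)\rfloor$, $\Gamma=\epsilon\sqrt n/\ell^{C_0}$, and $a_j=1$ for all $j$.
2. For $s=1,2^{-1},\ldots,2^{-T},0$, compute $\widehat\Theta_s$ as in Section 4.1 from four new folds, and then set $a_j=3(\widehat\Theta_s)_{jj}$.
3. Return $\widehat\Theta=\widehat\Theta_0$.

The running time is polynomial in $N$ and $d$.

## 5 Main Theory

Our results concern the following class of models.

**Assumption 5.1.** The latent correlation matrix belongs to

$$\mathcal U(\Lambda,\nu)=\{\Sigma\succ0:\ \Sigma_{jj}=1\text{ for all }j,\ \operatorname{tr}\Sigma^{-1}\le\Lambda,\ \|\Sigma\|_2\le\nu\}.$$

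The assumption allows nearly duplicated coordinates, and many small eigenvalues on different scales. It always holds with $\nu=d$ and $\Lambda=d/\lambda_{\min}(\Sigma)$.

### 5.1 Upper Bounds

**Theorem 5.2.** There is an absolute constant $C$ with the following property. Under Assumption 5.1, if $0<\epsilon\le1/10$, $N\ge3$ and

$$N\ge(\nu\log N)^C\bigg[\frac{d^2}{\epsilon^6}+\Big(\frac{d\Lambda}{\epsilon}\Big)^{2/5}\bigg],\tag{5.1}$$

then Algorithm 1 satisfies $\mathcal L(\widehat\Theta,\Theta)\le\epsilon$ with probability at least $0.9$.

The same run recovers the graph and the spectrum.

**Corollary 5.3.** Under the conditions of Theorem 5.2, the following statements hold with probability at least $0.9$.

(i) If all nonzero partial correlations have magnitude at least $12\epsilon$, then thresholding their estimates at $6\epsilon$ recovers the graph, whatever its degree.

(ii) If (5.1) holds with $\epsilon^8$ in place of $\epsilon^6$, then the matrices $\widehat\Theta_s$ yield estimates of all eigenvalues of $\Sigma$ with relative error at most $\epsilon$.

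### 5.2 Lower Bounds

We call a task achievable if some estimator accomplishes it with probability at least $0.9$, for every $\Sigma\in\mathcal U(\Lambda,\nu)$ and every $f$. The estimator need not be based on ranks.

**Theorem 5.4.** There are absolute constants $c,C,\epsilon_0>0$ such that the following statements hold for $d\ge8$ and $\nu\ge2$.

(i) Suppose that $\epsilon\le1/24$, $\Lambda\ge Cd^2$ and

$$N\le\frac{c\,(d\Lambda/\epsilon)^{2/5}}{\log(d\Lambda/\epsilon)}.$$

Then none of these tasks is achievable: attaining $\mathcal L\le\epsilon$; estimating $\lambda_{\min}(\Sigma)$ with relative error $\epsilon$; recovering the graph whenever its nonzero partial correlations have magnitude at least $6\epsilon$.

(ii) If $\epsilon\le\epsilon_0$, $\Lambda\ge2d$ and $N\le cd^2/\epsilon^2$, then $\mathcal L\le\epsilon$ is not achievable.

When $\Lambda<Cd^2$, the bound in (ii) dominates the one in (i). Theorems 5.2 and 5.4 therefore give the following characterization.

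**Corollary 5.5.** Fix $\nu\ge2$, and let $d\ge8$, $\Lambda\ge2d$ and $\epsilon\le\epsilon_0$. Up to powers of $\log(d\Lambda/\epsilon)$, the smallest sample size at which $\mathcal L\le\epsilon$ is achievable is

- $d^2+(d\Lambda)^{2/5}$ for fixed $\epsilon$, uniformly in $d$ and $\Lambda$;
- $(d\Lambda/\epsilon)^{2/5}$ uniformly in all three parameters, when $\Lambda\ge d^4/\epsilon^{14}$.

**Remark 5.6.** Suppose only that $\lambda_{\min}(\Sigma)\ge\lambda$. Corollary 5.3(ii), with $\epsilon$ of order $1/d$, estimates the mutual information $-\frac12\log\det\Sigma$ to constant accuracy from $\operatorname{poly}(d,\log(1/\lambda))\,\lambda^{-2/5}$ observations. At $\epsilon=1/24$, the two models in the proof of Theorem 5.4(i) differ in mutual information by $\frac12\log\frac43$. Hence, for $d\ge8$, the optimal exponent of $1/\lambda$ in the problem of Singh and Póczos (2017) is $2/5$. Their upper bound has exponent $2$.

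## 6 Proofs of the Main Theory

Algorithm 1 uses only comparisons within coordinates, so we take $X=Z$ when analyzing it. By enlarging $C$ in (5.1), we may assume that $N$ exceeds any fixed constant.

### 6.1 Proof of Theorem 5.2

The proof rests on a guarantee for one stage. Write $\Omega_s=\Theta_s+\operatorname{diag}\Theta_s$.

**Lemma 6.1.** There is an absolute constant $C_1$ with the following property. Suppose that $(\Theta_s)_{jj}\le a_j\le4(\Theta_s)_{jj}$ for all $j$, and that

$$\ell^{C_1}d\le\Gamma\le\ell^{-C_1}\sqrt n,\qquad\sum_jh_j^{-1}\le\ell^{-C_1}n.\tag{6.1}$$

Then, with high probability,

$$\|\Omega_s^{-1/2}(\widehat\Theta_s-\Theta_s)\Omega_s^{-1/2}\|_2\lesssim(d/\Gamma)^{1/3}+\Gamma/\sqrt n.\tag{6.2}$$

If $s=0$, then with high probability we also have

$$\mathcal L(\widehat\Theta_0,\Theta)\lesssim(d/\Gamma)^{1/2}+\Gamma/\sqrt n.\tag{6.3}$$

*Proof of Theorem 5.2.* First choose $C_0$ large compared with the exponents in Lemma 6.1. Then choose $C$ in (5.1) so large that

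$$d/\Gamma\le\epsilon^2\ell^{-3C_0},\qquad2\sqrt{d\Lambda/\Gamma}\le\ell^{-C_0}n.$$

Whenever $a_j\le4(\Theta_s)_{jj}$ for all $j$, the Cauchy–Schwarz inequality gives $\sum_jh_j^{-1}\le2\sqrt{d\Lambda/\Gamma}$. Thus (6.1) holds. The bound in (6.2) is then at most $1/8$, and the bound in (6.3) is at most $\epsilon$.

We verify the condition on $a_j$ by induction. It holds at $s=1$ because $1/2\le(\Theta_1)_{jj}\le1$. After a successful stage, (6.2) gives $|(\widehat\Theta_s-\Theta_s)_{jj}|\le(\Theta_s)_{jj}/4$. The updated $a_j$ therefore lies between $\frac94(\Theta_s)_{jj}$ and $\frac{15}4(\Theta_s)_{jj}$.

The next level $s'$ satisfies $\Theta_s\preceq\Theta_{s'}\preceq2\Theta_s$. For $s'=0$, this follows from $2^{-T}\le N^{-3}\le1/\Lambda\le\lambda_{\min}(\Sigma)$. So the condition holds at $s'$. Each stage uses new data, and there are $O(L)$ stages. A union bound completes the proof. $\square$

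### 6.2 Proof of Corollary 5.3

Part (i) follows from (3.1). Under the condition in (ii), we have $d/\Gamma\le\epsilon^3\ell^{-3C_0}$, so the bound in (6.2) is at most $\epsilon/\ell^2$.

Let $\lambda_k$ be the $k$-th smallest eigenvalue of $\Sigma$. For $s>0$, let $x_k(s)$ be the $k$-th largest eigenvalue of $s\widehat\Theta_s$. Since $\Omega_s\preceq2I/s$, Weyl's inequality gives

$$\Big|x_k(s)-\frac{s}{\lambda_k+s}\Big|\le\frac{2\epsilon}{\ell^2}.$$

Take the first level at which $x_k(s)\le1/2$. It exists because $\lambda_k\ge1/\Lambda\ge N^{-5/2}$. At this level, $s/(\lambda_k+s)\in[1/(5\nu),0.51]$. The lower end follows from $\lambda_k\le\nu$ if $s=1$, and from $x_k(2s)>1/2$ otherwise. Hence $\widehat\lambda_k=s(1/x_k(s)-1)$ has relative error at most $C\nu\epsilon/\ell^2\le\epsilon$. $\square$

### 6.3 Proof of Theorem 5.4

We need two lemmas. The first reduces arbitrary tests to rank tests.

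**Lemma 6.2.** Let $\Sigma,\Sigma'\succ0$ be correlation matrices. Let $\tau$ be the total variation distance between the laws of their $N\times d$ matrices of within-column ranks. For every test $\psi$ with values in $[0,1]$ and every $\delta>0$, there is an $f$ such that $|\mathbb E_{\Sigma,f}\psi-\mathbb E_{\Sigma',f}\psi|\le\tau+\delta$.

The second shows that a normalized sum of $m$ Gaussian columns remains smooth at scale about $\sqrt m/N$ when all their ranks are known.

**Lemma 6.3.** Let $3\le m\le N$. Let $S\in\mathbb R^N$ be $m^{-1/2}$ times the sum of the columns of an $N\times m$ standard Gaussian matrix. On an extended probability space, there exist a $\sigma$-field $\mathcal H$ containing all within-column ranks, an event $E\in\mathcal H$ with $\mathbb P(E)\ge0.99$, and a random vector $\sigma$ that vanishes outside $E$, such that

$$\mathbb 1_E\,\mathbb E[\nabla g(S)\mid\mathcal H]=\mathbb E[g(S)\sigma\mid\mathcal H],\qquad\|\mathbb E\sigma\sigma^\top\|_F\le\frac{CN^{5/2}L^2}{m}.$$

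The identity holds for every bounded smooth $g$ with bounded gradient.

*Proof of Theorem 5.4.* We begin with (i). Put $m=\lfloor d/2\rfloor-1$ and $\gamma=12/\Lambda$. Take $2m$ independent standard normal covariates $Z^k_j$ and two responses

$$Y^k=\sqrt{\frac{1-\gamma}{m}}\sum_{j=1}^mZ^k_j+\varepsilon^k\quad(k=1,2),\qquad\varepsilon\sim N\bigg(0,\gamma\begin{pmatrix}1&\vartheta\\\vartheta&1\end{pmatrix}\bigg),$$

where $\varepsilon$ is independent of the covariates. Add one independent coordinate if $d$ is odd. Call the resulting correlation matrix $\Sigma_\vartheta$, for $0\le\vartheta\le1/2$.

**Separation of the models.** The precision matrix is the identity on the coordinates other than the responses, plus $W\operatorname{Cov}(\varepsilon)^{-1}W^\top$. Here column $k$ of $W$ holds the coefficients of $\varepsilon^k$ as a linear function of the coordinates. Hence

$$\operatorname{tr}\Sigma_\vartheta^{-1}\le d+6/\gamma\le\Lambda,\qquad\|\Sigma_\vartheta\|_2\le1+\sqrt{1-\gamma}+\gamma\vartheta\le2.$$

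The partial correlation of $Y^1$ and $Y^2$ is $\vartheta$. Since $\gamma m\le1/2$, partial correlations have magnitude at least $1/2$ within each block and at least $\vartheta/2$ between the blocks. At $\vartheta=0$, the blocks are independent.

The eigenvalues of $\Sigma_\vartheta$ other than $1$ are those of the two matrices

$$\begin{pmatrix}1&\sqrt{1-\gamma}\\\sqrt{1-\gamma}&1\pm\gamma\vartheta\end{pmatrix},$$

whose determinants are $\gamma(1\pm\vartheta)$. It follows that

$$\frac{\lambda_{\min}(\Sigma_\vartheta)}{\lambda_{\min}(\Sigma_0)}\le\frac{1-\vartheta}{1-\gamma\vartheta}\le1-\frac\vartheta2.$$

Each task in (i) therefore gives a test between $\vartheta=0$ and $\vartheta=12\epsilon$ whose means differ by at least $0.8$ for every $f$. By Lemma 6.2, it suffices to show that the two rank laws are within total variation distance $0.1$.

**Closeness of the rank laws.** We may increase $N$ to $m$ if it is smaller. Since $\Lambda\ge Cd^2$, in either case $N^{5/2}L^2\le c'd\Lambda/\epsilon$, where $c'$ can be made as small as we wish.

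Let $\psi\in[0,1]$ be any function of the covariate ranks and the exact responses. Apply Lemma 6.3 independently to the two blocks, obtaining $S^k$, $E^k$ and $\sigma^k$. For fixed covariate ranks, let $g_\vartheta(S^1,S^2)$ be the mean of $\psi$ over the noise. This function is smooth with bounded derivatives, and the Gaussian heat equation gives

$$\partial_\vartheta g_\vartheta=\frac{\gamma}{1-\gamma}\sum_{i=1}^N\frac{\partial^2g_\vartheta}{\partial S_i^1\,\partial S_i^2}.$$

Applying the identity of Lemma 6.3 once in each block yields

$$\big|\partial_\vartheta\mathbb E[\psi\mathbb 1_{E^1\cap E^2}]\big|=\frac{\gamma}{1-\gamma}\big|\mathbb E[g_\vartheta\langle\sigma^1,\sigma^2\rangle]\big|\le2\gamma\|\mathbb E\sigma\sigma^\top\|_F,$$

because $\mathbb E\langle\sigma^1,\sigma^2\rangle^2=\|\mathbb E\sigma\sigma^\top\|_F^2$. Integrating over $\vartheta\in[0,12\epsilon]$ bounds the total variation distance by

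$$0.02+\frac{C\epsilon N^{5/2}L^2}{d\Lambda}\le0.1.$$

This proves (i).

For (ii), take Gaussian data with $\Sigma=I+(C\epsilon/d)B$, where $B$ is symmetric with zero diagonal and off-diagonal entries $\pm1$. For small $\epsilon_0$, the spectrum lies in $[1/2,3/2]$. Thus $\Sigma\in\mathcal U(2d,2)$ and $\Theta+\operatorname{diag}\Theta\preceq4I$.

The Varshamov–Gilbert bound gives $2^{d(d-1)/16}$ choices of $B$ at mutual Frobenius distance at least $cd$. For large $C$, their precision matrices are more than $8\epsilon$ apart, so an estimator with $\mathcal L\le\epsilon$ identifies $B$. The pairwise Kullback–Leibler divergences are $O(N\epsilon^2)$, and Fano's inequality proves (ii). $\square$

## 7 Conclusions

Unknown marginals add $(d\operatorname{tr}\Theta)^{2/5}$ observations, up to logarithmic factors, to the worst-case cost of estimating a precision matrix in relative error. A polynomial-time rank-based estimator attains this cost.

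Some dependences remain undetermined. The powers of $\epsilon$ in the $d^2$ term do not match, and the upper bound is polynomial in $\nu$ while the lower bound uses $\nu=2$. For classes defined by $\lambda_{\min}(\Sigma)$ in place of the trace, our two conditioning terms differ by a factor of $d^{2/5}$.

## A Proofs of Technical Lemmas for the Upper Bound

Throughout this section, the hypotheses of Lemma 6.1 hold with $C_1$ sufficiently large. The exponents hidden in $\lesssim$ do not depend on $C_1$. The hypotheses imply $a_j\ge1/2$, $h_j\le\sqrt{2\Gamma}$ and $1\le R_j\le\sqrt{2L}$. Moment bounds are turned into high-probability bounds by Markov's inequality.

### A.1 The Cells

Let $B_j$ be the set of endpoints of the cells of coordinate $j$, and let $\widehat\varphi_j=\varphi\circ q_j$.

**Lemma A.1.** With high probability over the first fold, the following statements hold for all $j$.

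(i) For $z\in J_j$, we have $|z|\le2\sqrt L$, $\varphi(z)\ge\varphi(R_j)/2$, and $|\varphi(z)/\widehat\varphi_j(z)-1|\le CL/\sqrt{n\varphi(z)}\le1/2$.

(ii) Every cell has length at most $Ch_j$.

(iii) We have $\sum_{\beta\in B_j}\varphi(\beta)\le C/h_j$ and $\mathbb P(Z_j\notin J_j)\le C\varphi(R_j)$.

*Proof.* Work on the event of Lemma C.1. Suppose that $|x|\le R_j$ and $|\widehat F_j(z)-\Phi(x)|\le1/n$. We have $\min\{\Phi(x),1-\Phi(x)\}\le2\varphi(x)$ and $n\varphi(x)\ge L^3$. Hence $|\Phi(z)-\Phi(x)|\le C\sqrt{\varphi(x)L/n}$. Within distance $L^{-1/2}$ of $x$, the density $\varphi$ changes by at most a constant factor. Therefore

$$|z-x|\le C\sqrt{\frac{L}{n\varphi(x)}}\le\frac CL.\tag{A.1}$$

Taking $x=q_j(z)$ proves (i). It also proves (ii) when $h_j\ge1/L$.

When $h_j<1/L$, the density on a cell is within a constant factor of its value $\varphi(z)$ at any point of the cell. The cell contains at most $1+Cnh_j\varphi(z)$ points of the first fold, and $nh_j\varphi(z)\ge L^3/2$. By Lemma C.1, its probability is at most $Ch_j\varphi(z)$. This proves (ii).

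By (A.1), each endpoint is within $C/L$ of its nominal value, which is $(k+\frac12)h_j$ or $\pm R_j$. Part (iii) follows, because $\sum_k\varphi((k+\frac12)h)\le C/h$ for all $h>0$ and $\varphi(R_j)\le1/h_j$. $\square$

From now on, we condition on a first fold satisfying Lemma A.1. By (6.1), there are at most $\sum_j(2R_j/h_j+2)\le n/4$ cells, and each row is discarded with probability at most $1/8$. Thus $t\ge n/2$ with high probability.

### A.2 The Effect of the Projection

Let $Z$ now also denote the $n\times d$ latent matrix of the second fold. Put

$$U=Z+\sqrt sG,\qquad M=U^\top\Pi U/t.$$

The projection $\Pi$ depends on $U$, and we must show that this dependence does little harm.

Let $A=\operatorname{diag}(a_1,\ldots,a_d)$ and fix $\varrho\in(0,1]$. For the analysis only, introduce $O_i=U_i+(\varrho A)^{-1/2}\zeta_i$, with independent standard Gaussian vectors $\zeta_i$. Given $O_i$, the row $U_i$ is Gaussian with precision matrix

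$$K=\Theta_s+\varrho A,\qquad\text{where }K_{jj}\le2a_j\text{ and }K\preceq4\Omega_s.$$

The vector $\xi_i=K^{1/2}(U_i-\mathbb E[U_i\mid O_i])$ is standard Gaussian and independent of $O_i$.

The sets $B_j$ divide $\mathbb R^d$ into boxes, some of them unbounded. Let $\mathcal G$ be generated by all the $O_i$ and the boxes containing the $Z_i$. Then $\Pi$ is $\mathcal G$-measurable, and the rows are independent given $\mathcal G$. Define

$$\bar\xi_i=\mathbb E[\xi_i\mid\mathcal G],\qquad Q=\mathbb E\bar\xi_i\bar\xi_i^\top.$$

The matrix $Q$ measures how much a box reveals beyond $O_i$.

**Lemma A.2.** (i) We have $\|Q\|_2\lesssim\sqrt{d/(\varrho\Gamma)}$.

(ii) If $s=0$, then $K^{1/2}QK^{1/2}\preceq C_2\ell\,\Gamma^{-1/2}A$ for an absolute constant $C_2$.

*Proof.* We consider a single row and drop its index.

For (i), fix a unit vector $x$ and put $y=x^\top\xi$. Write $Z=Z^\perp+wy$, where $y$ is independent of $(Z^\perp,O)$ and

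$$w=\operatorname{Cov}(Z,y)=(I-s\Theta_s)K^{-1/2}x.$$

We have $|A^{1/2}K^{-1/2}x|\le\varrho^{-1/2}$. For $s>0$, the inequalities $A\preceq4I/s$ and $\Theta_s^2\preceq K/s$ give $|A^{1/2}s\Theta_sK^{-1/2}x|\le2$. Hence $|A^{1/2}w|\le3\varrho^{-1/2}$.

Let $y'$ be an independent copy of $y$. Let $D$ be the event that $Z$ and $Z^\perp+wy'$ lie in different boxes. Their $j$-th coordinates are standard normal with correlation $1-w_j^2$. Lemmas C.4 and A.1 give

$$\mathbb P(D)\le C\sum_j\frac{|w_j|}{h_j}\le C\sqrt{\frac{d}{\varrho\Gamma}}.$$

Given $(Z^\perp,O)$, a box of conditional probability $p$ contributes $(2p)^{-1}\mathbb E[(y-y')^2;\text{ both points lie in the box}]$ to the expected conditional variance of $y$. Since $p\le1$,

$$\mathbb E\operatorname{Var}(y\mid\text{box},Z^\perp,O)\ge\tfrac12\mathbb E[(y-y')^2\mathbb 1_{D^c}].$$

Therefore $x^\top Qx\le\frac12\mathbb E[(y-y')^2\mathbb 1_D]\le CL\,\mathbb P(D)+N^{-2}$, which proves (i).

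For (ii), put $\delta_j=1/(L\sqrt{a_j})$ and $u_j(z)=(1-\operatorname{dist}(z,B_j)/\delta_j)_+$. By Lemma A.1, the support of $u_j$ has probability at most $C\delta_j/h_j=C/(L\sqrt\Gamma)$. The function $\chi_j=(u_j-\mathbb Eu_j)/(1-\mathbb Eu_j)$ has mean zero, equals one on $B_j$, and satisfies

$$\mathbb E\chi_j^2\le C\Gamma^{-1/2},\qquad\mathbb E(\chi_j')^2\le CLa_j\Gamma^{-1/2}.$$

Let $v=K^{1/2}\xi$, which is minus the gradient of the log density of $Z$ given $O$. Put $\widetilde v_j=\chi_j(Z_j)v_j-\chi_j'(Z_j)$. The function $1-\chi_j$ vanishes on $B_j$. Integration by parts within each box therefore gives $\mathbb E[v\mid\mathcal G]=\mathbb E[\widetilde v\mid\mathcal G]$. By Jensen's inequality and Gaussian integration by parts given $O$,

$$K^{1/2}QK^{1/2}\preceq\mathbb E\widetilde v\widetilde v^\top=K\circ\mathbb E\chi\chi^\top+\operatorname{diag}\big(\mathbb E(\chi_j')^2\big).$$

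Lemma C.2 gives $\mathbb E\chi\chi^\top\preceq C\nu\Gamma^{-1/2}I$. By the Schur product theorem, the first term is at most $C\nu\Gamma^{-1/2}\operatorname{diag}K$. This proves (ii). $\square$

**Lemma A.3.** Suppose that $\|Q\|_2\le1/100$, and put $\Delta=\varrho A+K^{1/2}QK^{1/2}$. With high probability, $M\succ0$, $M^{-1}\preceq2K$, and

$$-6\Delta+F_-\preceq M^{-1}-\Theta_s\preceq4\Delta+F_+\tag{A.2}$$

for symmetric matrices $F_\pm$ with $\|F_\pm\|_K\lesssim d/\sqrt n$.

*Proof.* Write $U=\bar U+\Xi K^{-1/2}$, where $\bar U=\mathbb E[U\mid\mathcal G]$ and $\Xi$ has rows $\xi_i-\bar\xi_i$. Given $\mathcal G$, the pair $(Z_i,G_i)$ is a Gaussian vector restricted to a convex set. Lemma C.3 yields

$$S_i:=\operatorname{Cov}(\xi_i\mid\mathcal G)\preceq I,\qquad\mathbb E[|\xi_i-\bar\xi_i|^4\mid\mathcal G]\le d^2+4d.$$

Also $\mathbb E(I-S_i)=Q$. Let $P$ be any $\mathcal G$-measurable orthogonal projection. Conditional independence of the rows and $\sum_{i,k}P_{ik}^2\le n$ give the first bound below, and independence of the $S_i$ gives the second:

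$$\mathbb E\Big\|\Xi^\top P\Xi-\sum_iP_{ii}S_i\Big\|_F^2\le Cnd^2,\qquad\mathbb E\Big\|\sum_i(I-S_i)-nQ\Big\|_F^2\le nd.\tag{A.3}$$

In the rest of the proof, $F$ denotes a symmetric matrix that may change at each occurrence and satisfies $\|F\|_F\lesssim d/\sqrt n$ with high probability.

**Upper bound.** Let $P$ project onto the part of the range of $\Pi$ orthogonal to the columns of $\bar U$. Then $P\preceq\Pi$ and $\operatorname{tr}P\ge t-d$. By (A.3) and $t\ge n/2$,

$$K^{1/2}MK^{1/2}\succeq\frac1t\Xi^\top P\Xi\succeq\Big(1-\frac dt\Big)I-\frac1t\sum_i(I-S_i)+F\succeq I-2Q-|F|,$$

where $|F|=(F^2)^{1/2}$. Since $\|2Q+|F|\|_2\le1/2$, the inverse is at most $I+4Q+2|F|$. This proves $M^{-1}\preceq2K$ and the upper bound in (A.2).

**Lower bound.** The rows of $\bar U$ are independent, with second moment matrix

$$H=\Theta_s^{-1}-K^{-1}+K^{-1/2}QK^{-1/2}.$$

Jensen's inequality gives $\mathbb E|\Theta_s^{1/2}\bar U_i|^4\le3d^2$. Moreover, $\mathbb E\|\Theta_s^{1/2}\bar U^\top\Pi\Xi\|_F^2\le nd^2$. Now expand $M$, and use these two bounds together with (A.3), $\bar U^\top\Pi\bar U\preceq\bar U^\top\bar U$ and $K^{-1}\preceq\Theta_s^{-1}$. We obtain

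$$M\preceq\Theta_s^{-1}+2H+\Theta_s^{-1/2}F\Theta_s^{-1/2}.$$

Substituting $\Theta_s=K-\varrho A$ and using $\varrho^2AK^{-1}A\preceq\varrho A$ gives

$$\Theta_s-\Theta_sK^{-1}\Theta_s\preceq\varrho A,\qquad\Theta_sK^{-1/2}QK^{-1/2}\Theta_s\preceq2\Delta.$$

Thus $\Theta_sH\Theta_s\preceq3\Delta$. The inequality $M^{-1}\succeq2\Theta_s-\Theta_sM\Theta_s$ completes the proof. $\square$

### A.3 The Error of the Scores

For $z\in J_j$, let $\alpha_j(z)$ be the point nearest to zero in the closure of its cell. Define

$$k_j(z,u)=\mathbb 1(\alpha_j(z)<u\le z)-\mathbb 1(z<u\le\alpha_j(z)),$$

and set $k_j(z,\cdot)=0$ for $z\notin J_j$. The support of $k_j(z,\cdot)$ has length at most $Ch_j$, and $\varphi(u)\ge\varphi(z)$ on it.

The projection $\Pi$ annihilates every vector that, on the retained rows, is constant on the cells of one coordinate. Hence, almost surely,

$$\Pi\widehat Z=\Pi(Z+b+\eta),\qquad\Pi\widehat Z'=\Pi(Z+b+\eta'),\tag{A.4}$$

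where

$$b_{ij}=\int k_j(Z_{ij},u)\Big(\frac{\varphi(u)}{\widehat\varphi_j(u)}-1\Big)du,\qquad\eta_{ij}=\frac1n\sum_l\frac{k_j(Z_{ij},X'_{lj})}{\widehat\varphi_j(X'_{lj})}-\int k_j(Z_{ij},u)\frac{\varphi(u)}{\widehat\varphi_j(u)}du.$$

Terms with $k_j=0$ are read as zero. Given the second fold, $\eta$ is centered and $\eta'$ is an independent copy of it.

**Lemma A.4.** Let $V=\Pi\,\mathbb E[\eta K\eta^\top\mid Z]\,\Pi$. Then $\mathbb E\|\Pi bK^{1/2}\|_F^2\lesssim d\Gamma$ and $\mathbb E\|V\|_2\lesssim\Gamma$.

*Proof.* Lemma A.1 gives $|b_{ij}|\le Ch_jL/\sqrt{n\varphi(Z_{ij})}$ when $Z_{ij}\in J_j$. Hence $\mathbb Eb_{ij}^2\lesssim h_j^2/n$. Since $\Pi$ annihilates constant vectors, Lemma C.2 gives

$$\mathbb E\|\Pi bK^{1/2}\|_F^2\le n\operatorname{tr}(K\operatorname{Cov}(b_1))\le2n\nu\sum_ja_j\mathbb Eb_{1j}^2\lesssim d\Gamma.$$

For the second claim, define $g(z)\in\bigoplus_jL^2(\mathbb R)$ by

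$$g_j(z)(u)=\sqrt{\frac{a_j}{n\varphi(u)}}\,k_j(z_j,u).$$

For $w\in\mathbb R^n$, apply Lemma C.2 to the functions $u\mapsto\sum_iw_ik_j(Z_{ij},u)/\widehat\varphi_j(u)$. This yields

$$w^\top\mathbb E[\eta K\eta^\top\mid Z]\,w\le C\nu\Big|\sum_iw_ig(Z_i)\Big|^2.$$

Every $w$ in the range of $\Pi$ sums to zero. With $x_i=g(Z_i)-\mathbb Eg(Z_i)$, we therefore have

$$\|V\|_2\le C\nu\Big\|\sum_ix_i\otimes x_i\Big\|_2.\tag{A.5}$$

We bound the covariance operator of $x_i$ first. For a unit vector $p=(p_j)$ and a point $z_j$ in a cell $I$, the Cauchy–Schwarz inequality gives

$$\langle g_j(z),p_j\rangle^2\le\frac{Ca_jh_j}{n\varphi(z_j)}\int_Ip_j^2.$$

Integrating against $\varphi$ over each cell gives $\mathbb E\langle g_j(Z_i),p_j\rangle^2\le C\Gamma|p_j|^2/n$. Lemma C.2 then shows that $\|\mathbb Ex_i\otimes x_i\|_2\le C\nu\Gamma/n$.

We next bound the norm of $x_i$. We have

$$\frac{|g_j(z)|^2}{\Gamma}\le\frac{C\,\mathbb 1(z_j\in J_j)}{nh_j\varphi(z_j)}\le1.$$

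The means of these ratios sum to at most $C\sqrt L\sum_j(nh_j)^{-1}\le1$. The product inequality in Lemma C.2 gives $\mathbb E\exp\big(|g(Z_i)|^2/(\nu\Gamma)\big)\le e^2$. Hence $\mathbb E\max_i|x_i|^2\le C\nu\Gamma L$. Applying Lemma C.5 to (A.5) completes the proof. $\square$

### A.4 Proof of Lemma 6.1

For (6.2), take $\varrho=(d/\Gamma)^{1/3}$. Lemma A.2(i) gives $\|Q\|_2\lesssim\varrho$, so Lemma A.3 applies. By (A.2),

$$\|\Omega_s^{-1/2}(M^{-1}-\Theta_s)\Omega_s^{-1/2}\|_2\lesssim(d/\Gamma)^{1/3}+d/\sqrt n.\tag{A.6}$$

For (6.3), take $\varrho=100C_2\ell\,\Gamma^{-1/2}$. Lemma A.2(ii) gives $Q\preceq I/100$ and $\Delta\preceq2\varrho A\preceq8\varrho\Omega_0$. Conjugate (A.2) by $\Omega_0^{-1/2}$ and compare the ordered eigenvalues of the three matrices. This gives

$$\|M^{-1}-\Theta\|_{\Omega_0}\lesssim\sqrt{d/\Gamma}+d/\sqrt n.\tag{A.7}$$

It remains to compare $\widehat M$ with $M$. The argument is the same for both choices of $\varrho$. Let $Y,\widetilde b,\widetilde\eta,\widetilde\eta'$ be the matrices $U,b,\eta,\eta'$ multiplied by $\Pi$ on the left and by $M^{-1/2}$ on the right. Then $Y^\top Y=tI$. By (A.4), $t\|\widehat M-M\|_M$ is at most

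$$2\sqrt t\,\|\widetilde b\|_F+\|\widetilde b\|_F^2+\|(Y+\widetilde b)^\top\widetilde\eta\|_F+\|(Y+\widetilde b)^\top\widetilde\eta'\|_F+\|\widetilde\eta^\top\widetilde\eta'\|_F.$$

Since $M^{-1}\preceq2K$, Lemma A.4 gives $\|\widetilde b\|_F^2\lesssim d\Gamma$ and $\|V\|_2\lesssim\Gamma$ with high probability. On this event, taking expectations over the last two folds gives

$$\mathbb E\|(Y+\widetilde b)^\top\widetilde\eta\|_F^2\le2\|Y+\widetilde b\|_F^2\|V\|_2\lesssim nd\Gamma,\qquad\mathbb E\|\widetilde\eta^\top\widetilde\eta'\|_F^2\le4\|V\|_F^2\lesssim n\Gamma^2.$$

As $d\le\Gamma$, we conclude that with high probability

$$\|\widehat M-M\|_M\lesssim\sqrt{d\Gamma/n}+\Gamma/\sqrt n\le2\Gamma/\sqrt n.$$

By (6.1), the left side is at most $1/2$. Thus $\|\widehat M^{-1}-M^{-1}\|_{M^{-1}}\le2\|\widehat M-M\|_M$. Since $M^{-1}\preceq8\Omega_s$, combining this with (A.6) and (A.7) proves the lemma. $\square$

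## B Proofs of Technical Lemmas for the Lower Bound

### B.1 Proof of Lemma 6.2

Consider positive integers $x_1<\cdots<x_{Nd}$ and a rank matrix $R$. Let $\bar\psi(x,R)$ be the mean of $\psi$ on the data matrix with entries $x_{(j-1)N+R_{ij}}+u_{ij}$, where the $u_{ij}$ are independent and uniform on $[0,1/2]$.

Color the set $x$ by the function $\bar\psi(x,\cdot)$ rounded to multiples of $\delta/4$. There are finitely many colors. Ramsey's theorem gives an infinite set $H$ and a rank test $\psi^*$ such that $|\bar\psi(x,R)-\psi^*(R)|\le\delta/4$ for all $x\subset H$ and all $R$.

Divide a long interval of each latent axis into short intervals of equal length. Map these affinely and in order onto intervals $[x,x+1/2]$ with $x\in H$. Choose the elements of $H$ used for coordinate $j$ to be smaller than those used for coordinate $j+1$.

Now let the long interval grow and the mesh shrink. Under both models, the entries of each column fall in distinct short intervals with probability tending to one. The Gaussian densities are approximated in $L^1$ by their averages over the grid. The relative positions within the short intervals therefore approach independent uniform variables in total variation, jointly with the interval labels.

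Finally, alter the maps on sets of arbitrarily small probability to make them smooth increasing bijections, and let $f$ consist of their inverses. Under each model, the mean of $\psi$ is then within $\delta/2$ of the mean of $\psi^*$. The two means of $\psi^*$ differ by at most $\tau$. $\square$

### B.2 Proof of Lemma 6.3

Let $r=\lfloor c_0m/L\rfloor$ for a small absolute constant $c_0$. Recall that the ranks of a column are independent of its order statistics.

**Case $r\ge5$.** In each column, use the order statistics of ranks $1,2r+1,4r+1,\ldots$ as block endpoints. The middle order statistic $\theta_k$ of block $k$ divides it into two halves. Write each point inside the block as $(1-c)e+c\theta_k$, where $e$ is the endpoint of its half and $c\in(0,1]$.

Let $\mathcal H$ record the ranks, the block endpoints, all the coefficients $c$, and the values beyond the last complete block. Given $\mathcal H$, the $\theta_k$ from all columns are independent. For a block with endpoints $e_-<e_+$, the conditional density is

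$$e^{-V_k(\theta)}\propto(\theta-e_-)^{r-1}(e_+-\theta)^{r-1}\prod_i\varphi\big((1-c_i)e_i+c_i\theta\big).$$

Its Fisher information is $I_k=\mathbb E[(V_k')^2\mid\mathcal H]=\mathbb E[V_k''\mid\mathcal H]$, and

$$V_k''\le r(\theta_k-e_-)^{-2}+r(e_+-\theta_k)^{-2}+2r.$$

Each half has length at least its Gaussian measure, which has a $\operatorname{Beta}(r,N+1-r)$ law. For $r\ge5$, the inverse fourth moment of this law is at most $C(N/r)^4$. Hence

$$\mathbb EI_k^2\le CN^4/r^2.\tag{B.1}$$

We can write $S=S_0+B\theta$, where $S_0$ and $B$ are $\mathcal H$-measurable and the nonzero entries of $B$ are the coefficients $c/\sqrt m$. Then $BB^\top=\sum_{j=1}^mH_j$, where $H_j\succeq0$ collects the blocks of column $j$. The $H_j$ are independent, and $\|H_j\|_2\le2r/m$ because the blocks of a column are disjoint.

In each block, $\varphi$ increases towards $\theta_k$ on at least one half. Given the endpoints and $\theta_k$, the $r-1$ coefficients in that half are an unordered sample from an increasing density on $[0,1]$. Each has second moment at least $1/3$. There are at least $N/(4r)$ blocks in a column. By exchangeability, every diagonal entry of $\mathbb EH_j$ is at least $1/(15m)$. The off-diagonal entries share a value between $0$ and $2r/(m(N-1))\le1/(30m)$. Thus $\mathbb EBB^\top\succeq I/30$.

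By Lemma C.6, the event $E=\{BB^\top\succeq I/60\}$ fails with probability at most $Ne^{-m/(480r)}\le0.01$ when $c_0$ is small. On $E$, set

$$\sigma=(BB^\top)^{-1}B\,\big(V_k'(\theta_k)\big)_k.$$

Since $\nabla_\theta g(S)=B^\top\nabla g(S)$, integration by parts in $\theta$ proves the required identity. The $V_k'(\theta_k)$ are conditionally independent and centered, and there are at most $mN/(2r)$ of them. By (B.1),

$$\|\mathbb E\sigma\sigma^\top\|_F^2\le60^2\sum_k\mathbb EI_k^2\le\frac{CmN^5}{r^3}\le\frac{CN^5L^3}{m^2}.$$

**Case $r<5$.** Now $m\le CL$. For every pair $x<x'$ of consecutive order statistics in the first three columns, draw an independent pair $(u,v)$ with density proportional to $u^3v^3e^{-u-v}/(u+v)$ on $(0,\infty)^2$. Put $\tau=(u+v)/(x'-x)$ and $\beta=x+u/\tau$. The conditional density of $(\beta,\tau)$ is an absolute constant times

$$\tau^6(\beta-x)_+^3(x'-\beta)_+^3e^{-\tau(x'-x)}.$$

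This is a function of $x$ times a function of $x'$.

Let $\mathcal H$ record the ranks, all pairs $(\beta,\tau)$, and the columns beyond the third. Given $\mathcal H$, the entries $Z_{ij}$ with $j\le3$ are independent. Their densities are continuously differentiable and vanish at the ends of their supports. The derivative of the log density of $Z_{ij}$ is bounded in magnitude by

$$|Z_{ij}|+\sum\tau\,(1+3/u+3/v),$$

where the sum is over the one or two gaps adjacent to $Z_{ij}$.

For row $i$, choose the column $j\le3$ whose largest adjacent $\tau$ is smallest. This choice is $\mathcal H$-measurable. Let $\sigma_i$ be $-\sqrt m$ times the log-density derivative of the chosen entry. Integration by parts proves the required identity, with $E$ the whole space.

Let $\delta_{ij}$ be the distance from $Z_{ij}$ to its nearest neighbor in column $j$. Then

$$|\sigma_i|/\sqrt m\le\max_{j\le3}|Z_{ij}|+\frac{W_i}{\max_{j\le3}\delta_{ij}},$$

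where $W_i$ is a function of at most six pairs $(u,v)$ and has bounded second moment given the data. The columns are independent, so $\mathbb P(\max_{j\le3}\delta_{ij}\le x)\le(Nx)^3$. It follows that $\mathbb E\sigma_i^2\le CmN^2$. The matrix $\mathbb E\sigma\sigma^\top$ is diagonal, so its Frobenius norm is at most $CmN^{5/2}\le CN^{5/2}L^2/m$. $\square$

## C Auxiliary Lemmas

**Lemma C.1** (Relative deviations; see Bousquet et al., 2004). Let $\widehat P_j$ be the empirical law of $n$ independent draws from $P_j$, for $j\le d$, where $n,d\le N$. With probability at least $1-1/N$, every $j$ and every interval $I$ satisfy
$$|\widehat P_j(I)-P_j(I)|\le C\Big(\sqrt{\widehat P_j(I)L/n}+L/n\Big).$$

**Lemma C.2.** Let $Z\sim N(0,\Sigma)$ have unit variances and $\|\Sigma\|_2\le\nu$. For square-integrable functions $g_j$,
$$\operatorname{Cov}\big(g_1(Z_1),\ldots,g_d(Z_d)\big)\preceq\nu\operatorname{diag}\big(\operatorname{Var}g_j(Z_j)\big).$$
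For nonnegative $g_j$, we have $\mathbb E\prod_jg_j(Z_j)\le\prod_j(\mathbb Eg_j(Z_j)^\nu)^{1/\nu}$.

The product inequality is Theorem 1 of Chen et al. (2015). The covariance inequality follows from the Hermite expansion, since the Schur product theorem gives $\Sigma^{\circ k}\preceq\nu I$ for all $k\ge1$.

**Lemma C.3** (Brascamp and Lieb, 1976). A standard Gaussian measure conditioned on a convex set of positive measure satisfies $\operatorname{Var}g\le\mathbb E|\nabla g|^2$ for smooth $g$.

**Lemma C.4.** Let $X,X'$ be jointly standard normal with correlation $1-w^2\ge0$. The probability that a point $\beta$ lies between them is at most $C|w|\varphi(\beta)$.

Indeed, write the correlation as $\cos\theta$, so that $\theta\le C|w|$. By the formula of Plackett (1954), the derivative of this probability in $\theta$ is $\pi^{-1}\exp(-\beta^2/(1+\cos\theta))\le C\varphi(\beta)$.

**Lemma C.5** (Rudelson, 1999). For $n\ge2$ independent and identically distributed vectors $x_i$ in a Hilbert space,
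$$\mathbb E\Big\|\sum_ix_i\otimes x_i\Big\|_2\le2n\|\mathbb Ex_1\otimes x_1\|_2+C\log n\cdot\mathbb E\max_i|x_i|^2.$$

This form follows by symmetrizing and applying Rudelson's lemma in the span of the $n$ vectors.

**Lemma C.6** (Matrix Chernoff bound; Tropp, 2012). Let $H_j$ be independent positive semidefinite $N\times N$ matrices with $\|H_j\|_2\le R$ and $\sum_j\mathbb EH_j\succeq\mu I$. Then $\mathbb P\big(\lambda_{\min}(\sum_jH_j)\le\mu/2\big)\le Ne^{-\mu/(8R)}$.
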